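# Upper-Linearizability and Pure Equilibria of Non-Monotone DR-Submodular Games over Down-Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with concave utilities have pure Nash equilibria, but games with diminishing-returns (DR) submodular utilities need not. We ask for the largest $\alpha$ such that every such game has a pure profile giving each player an $\alpha$ fraction of its best-response value. For non-negative utilities over down-closed convex sets, the answer is exactly $2\sqrt3-3\approx0.4641$, the linearization coefficient of Aggarwal and Du. Existence holds for any number of players, and above this value it fails already for two players with polynomial utilities. The main new tool is a family of quadratic DR-submodular utilities for which every $0.46$-approximate response identifies the opponent's strategy to any prescribed accuracy. No concave or monotone family can do this. We also obtain exact thresholds for monotone utilities ($1-1/e$), cubes ($1/2$), and convex sets containing the origin ($1/4$). In all four settings we determine which coefficients can be reached in polynomial time, unless PPAD is easy.

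## 1 Introduction

DR-submodular functions model advertising, influence and resource allocation. These decisions are often made by competing agents, whose rewards depend on each other's choices. If each utility is concave in its owner's strategy, a pure Nash equilibrium exists (Debreu, 1952; Rosen, 1965). A DR-submodular function is guaranteed to be concave only along non-negative directions. Its maximizers can form a disconnected set, so the classical argument fails.

In online optimization, the substitute for concavity is *linearizability* (Pedramfar & Aggarwal, 2024). Lu et al. (2026) proved that non-monotone DR-submodular functions over down-closed sets are $1/e$-linearizable: the learner keeps a state $\mathbf x$, plays $h(\mathbf x)=\mathbf 1-e^{-\mathbf x}$, and updates $\mathbf x$ as if the rewards were linear. The coefficient has since risen to $4/9$ (Aggarwal & Lu, 2026) and to $2\sqrt3-3$ (Aggarwal & Du, 2026).

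The map $\mathbf 1-e^{-\mathbf x}$ is deterministic, continuous and independent of the objective. These are the properties that a fixed-point theorem needs, which suggests a question.

> *Does linearizability also replace concavity in the existence theorem for pure equilibria, and is the resulting coefficient the best possible?*

We show that both answers are yes. To our knowledge, this is the first constant-factor existence theorem for pure equilibria of general DR-submodular games.

**Technical Novelty.** For existence, we show that any feasible action map, however irregular, can be replaced by an interval-valued coordinatewise map with a closed graph. Kakutani's theorem then applies with no loss in the coefficient.

The converse has to overcome the fact that the opponent also optimizes only approximately. One would like the second player to observe the first player's strategy and trigger a utility that defeats it. But our target coefficient is below $1/2$, and a concave or monotone opponent can average two best responses to be $1/2$-optimal against two unrelated strategies at once. We use non-monotonicity to penalize such hedging. The penalty lowers the barrier from $1/2$ to below $0.46$, which is just enough.

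**Table 1.** Our results. Every non-existence result uses two players.

| Utilities | Strategy sets | An $\alpha$-equilibrium always exists iff | Finding one is PPAD-hard for |
|---|---|---|---|
| Non-monotone | Down-closed convex | $\alpha\le 2\sqrt3-3$ (Thm. 1) | $\alpha>0$ (Prop. 5) |
| Monotone | Convex | $\alpha\le 1-1/e$ (Prop. 1) | $\alpha>0$ (Prop. 5) |
| Non-monotone | Convex, containing $\mathbf 0$ | $\alpha\le 1/4$ (Prop. 2) | $\alpha>0$ (Prop. 5) |
| Non-monotone | Cubes | $\alpha\le 1/2$ (Prop. 3) | $\alpha>1/4$; trivial otherwise (Prop. 6) |

**Summary of Contributions.**

1. *The exact threshold (Theorem 1).* Over down-closed sets, $\alpha$-equilibria always exist if and only if $\alpha\le2\sqrt3-3$. The existence half uses the linearization of Aggarwal and Du as a black box. The converse is self-contained.
2. *Localization below $1/2$ (Lemma 5).* A single non-monotone player can be forced to reveal an opponent's strategy while optimizing only within a factor $0.46$.
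3. *Other settings and computation (Section 5).* We prove the remaining entries of Table 1 and extend existence to shared packing constraints.

## 2 Related Works

**Linearizable Optimization.** Linearizations with coefficient $1-1/e$ for monotone functions, and $1/4$ over sets containing the origin, go back to Zhang et al. (2022; 2024) and Pedramfar and Aggarwal (2024). Aggarwal and Lu (2026) obtain $1/2$ on the cube. Aggarwal and Du (2026) show that $2\sqrt3-3$ is optimal among action maps that are feasible for every down-closed set. That result limits one method and leaves open whether better equilibria exist for other reasons. Chen et al. (2026) allow random actions and characterize the optimal polynomial-query ratio $\chi\in[2\sqrt3-3,\,0.4705]$. Our existence thresholds involve no computational restriction.

**Equilibria without Concavity.** Convexifying best responses is a classical route to approximate equilibria (Starr, 1969). For general non-concave games, Cai et al. (2024) study equilibria with restricted deviations. Work on submodular games has addressed efficiency (Vetta, 2002; Sessa et al., 2019), particular potential games (Maehara et al., 2015), and convex-submodular minimax problems (Adibi et al., 2022). Multiplicative existence bounds have been studied for weighted congestion games (Christodoulou et al., 2020). The idea of letting one player copy another comes from imitation games (McLennan & Tourky, 2005).

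**Correlation Gaps.** Averaging a linearization compares $f(h(\mathbf x))$ with the concave closure of $f$ at $\mathbf x$. Such bounds are known as correlation gaps (Calinescu et al., 2007; Rubinstein & Singla, 2017; Chekuri & Livanos, 2021). Our examples in Section 5 build on the standard symmetric instances of Feige et al. (2011) and Vondrák (2013).

## 3 Preliminaries

### 3.1 Notations

Vector inequalities are coordinatewise. Let $\mathcal F_d$ be the class of $C^1$ functions $f:[0,1]^d\to\mathbb R_{\ge0}$ with $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. This class is closed under non-negative combinations. Its members are concave along non-negative directions, and in particular in each coordinate. A set $\mathcal K$ is *down-closed* if $\mathbf 0\le\mathbf x\le\mathbf y\in\mathcal K$ implies $\mathbf x\in\mathcal K$. We write
$$\alpha_0=2\sqrt3-3,\qquad \operatorname{clip}(t)=\min\{1,\max\{0,t\}\},\qquad \Delta_N=\Big\{\boldsymbol\lambda\in[0,1]^N:\sum_j\lambda_j\le1\Big\}.$$

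### 3.2 Problem Setting: DR-Submodular Games

Player $i\in[n]$ has a non-empty compact convex strategy set $\mathcal K_i\subseteq[0,1]^{d_i}$ and a continuous utility $u_i:[0,1]^{d_i}\times\prod_{j\ne i}\mathcal K_j\to\mathbb R$. We assume that $u_i(\cdot,\mathbf z_{-i})\in\mathcal F_{d_i}$ for every profile $\mathbf z_{-i}$ of the other players. As in concave games, the dependence on $\mathbf z_{-i}$ is only required to be continuous.

**Definition 1 (Equilibrium).** Let $\alpha\in(0,1]$. A point $\mathbf z\in\mathcal K$ is *$\alpha$-optimal* for $f$ if $f(\mathbf z)\ge\alpha\max_{\mathcal K}f$. A profile $\mathbf z\in\prod_i\mathcal K_i$ is an *$\alpha$-equilibrium* if each $\mathbf z_i$ is $\alpha$-optimal for $u_i(\cdot,\mathbf z_{-i})$ over $\mathcal K_i$.

### 3.3 Linearizability

A class is *$\alpha$-linearizable over $\mathcal K$* if there are a map $h:\mathcal K\to\mathcal K$ and vectors $\mathfrak g(f,\mathbf x)$ such that, for every $f$ in the class,
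$$\alpha f(\mathbf y)-f(h(\mathbf x))\le\langle\mathfrak g(f,\mathbf x),\mathbf y-\mathbf x\rangle\qquad(\mathbf x,\mathbf y\in\mathcal K).\tag{1}$$
The usual scaling parameter is absorbed into $\mathfrak g$.

**Theorem A (Aggarwal & Du, 2026).** *For every $d$, the class $\mathcal F_d$ is $\alpha_0$-linearizable over $[0,1]^d$ with a map satisfying $\mathbf 0\le h(\mathbf x)\le\mathbf x$.*

Theorem 1 of Lu et al. (2026) is the same statement with $1/e$ in place of $\alpha_0$. We need only the following consequence of (1).

**Definition 2 (Proxy).** A point $\mathbf z\in[0,1]^d$ is an *$\alpha$-proxy* of $\mathbf x$ if $f(\mathbf z)\ge\alpha\,\mathbb E_\mu f$ for every $f\in\mathcal F_d$ and every finitely supported distribution $\mu$ on $[0,1]^d$ with mean $\mathbf x$. When all utilities are monotone, we require this only for monotone $f$.

If (1) holds over the cube, then $h(\mathbf x)$ is an $\alpha$-proxy of $\mathbf x$, because the right side has mean zero under $\mu$.

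## 4 Games over Down-Closed Convex Sets Have Equilibrium Threshold $2\sqrt3-3$

**Theorem 1 (Main Theorem).**

(a) *Every DR-submodular game with down-closed strategy sets has an $\alpha_0$-equilibrium.*

(b) *For every $\alpha>\alpha_0$, some two-player DR-submodular game has no $\alpha$-equilibrium. Each strategy set is the product of a simplex $\Delta_N$ and a cube. Each utility is a polynomial, of degree at most three in its owner's strategy.*

**Remark 1.** The intuition for (a) is as follows. A fixed-point theorem can only deliver an average of best responses, and such an average may be a poor strategy. The reparametrization repairs it. Since the repair does not depend on the utility, all players can apply it simultaneously.

### 4.1 Existence

We first remove any need for continuity of $h$.

**Lemma 1 (Regularization).** *Suppose that, in every dimension, every $\mathbf x$ has an $\alpha$-proxy $\mathbf z\le\mathbf x$. Then there are non-empty closed intervals $I(t)\subseteq[0,t]$, for $t\in[0,1]$, such that $I$ has a closed graph and, in every dimension, every point of $\prod_jI(x_j)$ is an $\alpha$-proxy of $\mathbf x$.*

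The proof is in Appendix B.

**Lemma 2 (Fixed point).** *Suppose that each player has a correspondence $H_i:\mathcal K_i\rightrightarrows\mathcal K_i$ with a closed graph and non-empty convex values, and that every point of $H_i(\mathbf x)$ is an $\alpha$-proxy of $\mathbf x$. Then the game has an $\alpha$-equilibrium.*

*Proof.* Let $B_i(\mathbf z)$ be the set of maximizers of $u_i(\cdot,\mathbf z_{-i})$ over $\mathcal K_i$. By continuity and compactness, $B_i$ has non-empty values and a closed graph. By Carathéodory's theorem, so does $\operatorname{conv}B_i$. Apply Kakutani's theorem on $(\prod_i\mathcal K_i)^2$ to
$$(\mathbf z,\mathbf x)\longmapsto\prod_iH_i(\mathbf x_i)\times\prod_i\operatorname{conv}B_i(\mathbf z).$$
At a fixed point, $\mathbf x_i$ is the mean of a finitely supported distribution $\mu_i$ on $B_i(\mathbf z)$, and $\mathbf z_i$ is an $\alpha$-proxy of $\mathbf x_i$. Hence
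$$u_i(\mathbf z)\ge\alpha\,\mathbb E_{\mu_i}u_i(\cdot,\mathbf z_{-i})=\alpha\max_{\mathcal K_i}u_i(\cdot,\mathbf z_{-i}).\qquad\square$$

*Proof of Theorem 1(a).* Theorem A supplies the hypothesis of Lemma 1 with $\alpha=\alpha_0$. Put $H_i(\mathbf x)=\prod_jI(x_j)$. Down-closedness gives $H_i(\mathbf x)\subseteq\mathcal K_i$ for $\mathbf x\in\mathcal K_i$, so Lemma 2 applies. $\square$

### 4.2 Non-Existence with Two Players

The counterexample has one component for each player.

**Definition 3.** Let $\mathcal K\subseteq[0,1]^d$ be compact and convex.

- An *$\alpha$-obstruction* on $\mathcal K$ is a finitely supported distribution $\nu$ on $\mathcal K$ such that, for every $\mathbf x\in\mathcal K$, some test function $f\in\mathcal F_d$ has $f(\mathbf x)<\alpha\,\mathbb E_\nu f$.
- A *$\beta$-localizer* for $\mathcal K$ at scale $\delta$ is a compact convex set $\mathcal K'\subseteq[0,1]^{d'}$ together with functions $g_{\mathbf x}\in\mathcal F_{d'}$, for $\mathbf x\in\mathcal K$. We require that $g_{\mathbf x}(\boldsymbol\theta)$ be jointly continuous, and that no point of $\mathcal K'$ be $\beta$-optimal for both $g_{\mathbf x}$ and $g_{\mathbf x'}$ when $\|\mathbf x-\mathbf x'\|>\delta$.

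**Lemma 3 (Assembly).** *Suppose that $\mathcal K$ has an $\alpha$-obstruction and, for some $\beta\le\alpha$, has $\beta$-localizers at every scale. Then some two-player game has no $\alpha$-equilibrium. Player 1 has strategy set $\mathcal K$ and a utility that is a non-negative combination of test functions. Player 2 has the strategy set and utility of a localizer.*

*Proof.* Each test has $\mathbb E_\nu f>0$, so we normalize it to $\mathbb E_\nu f=1$. By compactness, finitely many tests $f_1,\dots,f_L$ give an open cover $U_l=\{\mathbf x\in\mathcal K:f_l(\mathbf x)<\alpha\}$ of $\mathcal K$. Choose $\delta>0$ such that every subset of $\mathcal K$ of diameter at most $\delta$ lies in some $U_l$. Take a $\beta$-localizer at this scale, and define
$$C_l=\{\boldsymbol\theta\in\mathcal K':\boldsymbol\theta\text{ is $\beta$-optimal for }g_{\mathbf x}\text{ for some }\mathbf x\in\mathcal K\setminus U_l\}.$$
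Each $C_l$ is the projection of a compact set, and so is closed.

For any $\boldsymbol\theta$, the set of $\mathbf x$ such that $\boldsymbol\theta$ is $\beta$-optimal for $g_{\mathbf x}$ has diameter at most $\delta$. It therefore lies in some $U_l$, and then $\boldsymbol\theta\notin C_l$. Thus the open sets $\mathcal K'\setminus C_l$ cover $\mathcal K'$, and there is a continuous partition of unity $(\pi_l)$ on $\mathcal K'$ with $\pi_l=0$ on $C_l$. Set
$$u_1(\mathbf x,\boldsymbol\theta)=\sum_l\pi_l(\boldsymbol\theta)f_l(\mathbf x),\qquad u_2(\mathbf x,\boldsymbol\theta)=g_{\mathbf x}(\boldsymbol\theta).$$

Averaging over $\nu$ shows that $\max_{\mathcal K}u_1(\cdot,\boldsymbol\theta)\ge1$ for every $\boldsymbol\theta$. In an $\alpha$-equilibrium $(\mathbf x,\boldsymbol\theta)$, the point $\boldsymbol\theta$ is $\beta$-optimal for $g_{\mathbf x}$. So $\pi_l(\boldsymbol\theta)>0$ implies $\mathbf x\in U_l$. This gives $u_1(\mathbf x,\boldsymbol\theta)<\alpha$, a contradiction. $\square$

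The next lemma puts the upper bound of Aggarwal and Du (2026) in the form we need, with one fixed polytope and one fixed distribution of comparators. The constant is theirs.

**Lemma 4 (Obstruction).** *For every $\alpha>\alpha_0$ and all large $m$, the set $\mathcal K=[0,1]^{m+2}\times\Delta_m$ has an $\alpha$-obstruction whose tests are polynomials of degree at most three.*

*Proof.* Write a point as $(a,b,\mathbf v,\mathbf s)$, with $\mathbf v\in[0,1]^m$ and $\mathbf s\in\Delta_m$. Under $\nu$, let $(a,b)$ be uniform on $\{(1,0),(0,1)\}$, let $\mathbf s$ be an independent uniformly random standard basis vector, and let $\mathbf v=\mathbf 1-\mathbf s$. Consider
$$f_1=2a(1-b),\qquad f_2=2b(1-a),\qquad f_3=\sum_js_j(1-v_j),\qquad f_{3+j}=\frac m{m-1}\,v_j(1-ab).$$
Each is non-negative on the cube, has non-positive Hessian entries, and has mean $1$ under $\nu$.

Suppose that $f_1,f_2,f_3$ all exceed $\alpha_0$ at some point of $\mathcal K$, and put $p=\sqrt{ab}$. Since $(1-a)(1-b)\le(1-p)^2$,
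$$2p(1-p)\ge\sqrt{f_1f_2}>\alpha_0 .$$
The smaller root of $2p(1-p)=\alpha_0$ is $(\sqrt3-1)/2$. Hence $p>(\sqrt3-1)/2$, that is, $1-ab<\sqrt3/2$.

Since $f_3>\alpha_0$ and $\sum_js_j\le1$, some $j$ has $v_j<1-\alpha_0=4-2\sqrt3$. For this $j$,
$$v_j(1-ab)\le(4-2\sqrt3)\frac{\sqrt3}2=\alpha_0 .$$
So at every point of $\mathcal K$, some test is at most $\alpha_0m/(m-1)$. This is less than $\alpha$ for large $m$. $\square$

All our localizers use the following weights. Given $\mathcal K$ and $\delta$, take a $(\delta/4)$-net $\mathbf c_1,\dots,\mathbf c_N$ of $\mathcal K$ and put
$$w_j(\mathbf x)=\operatorname{clip}\big(2-4\|\mathbf x-\mathbf c_j\|/\delta\big).\tag{2}$$
These functions are continuous and have two properties:

- **(W1)** For every $\mathbf x\in\mathcal K$, some $j$ has $w_j(\mathbf x)=1$.
- **(W2)** If $\|\mathbf x-\mathbf x'\|>\delta$, then no $j$ has both $w_j(\mathbf x)>0$ and $w_j(\mathbf x')>0$.

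The linear utility $\sum_jw_j(\mathbf x)\lambda_j$ on $\Delta_N$ localizes only for $\beta>1/2$. To do better, we add a cube of further coordinates. A third of them help against $\mathbf x$, and the others hurt. For distant $\mathbf x$ and $\mathbf x'$ the helpful thirds are independent, so most of what helps against one hurts against the other.

**Lemma 5 (Localization below $1/2$).** *Every $\mathcal K$ has a $0.46$-localizer at every scale. The set $\mathcal K'$ is the product of a simplex and a cube, and each $g_{\mathbf x}$ is quadratic.*

*Proof.* **Step 1: the helpful coordinates.** Let $M=900$ and $\Omega=\{1,\dots,M\}^N$. In this proof, $\mathbb E$ denotes the uniform average over $\Omega$. Let $\tau:\mathbb R\to[0,1]$ be the $M$-periodic function that equals $1$ at the integers $1,\dots,M/3$, equals $0$ at the integers $M/3+1,\dots,M$, and is linear between consecutive integers. Define
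$$y_{\mathbf x}(\omega)=\tau\Big(\sum_jw_j(\mathbf x)\,\omega_j\Big),\qquad\omega\in\Omega .$$
This is continuous in $\mathbf x$.

For every real $c$, the numbers $\tau(c+1),\dots,\tau(c+M)$ sum to $M/3$, and at most two of them lie strictly between $0$ and $1$. Take $j$ as in (W1) and condition on the other coordinates of $\omega$. This gives
$$\mathbb E\,y_{\mathbf x}=\frac13,\qquad\eta_{\mathbf x}:=\mathbb E\big[y_{\mathbf x}(1-y_{\mathbf x})\big]\le\frac1{2M}.\tag{3}$$
By (W2), $y_{\mathbf x}$ and $y_{\mathbf x'}$ are independent whenever $\|\mathbf x-\mathbf x'\|>\delta$.

**Step 2: the utility.** Let $\mathcal K'=\Delta_N\times[0,1]^\Omega$, with points $(\boldsymbol\lambda,\xi)$. Define
$$A_{\mathbf x}=\frac34\sum_jw_j(\mathbf x)\lambda_j+\frac34\,\mathbb E[y_{\mathbf x}\xi],\qquad Q_{\mathbf x}=\frac32\,\mathbb E[(1-y_{\mathbf x})\xi],\qquad g_{\mathbf x}=A_{\mathbf x}(1-Q_{\mathbf x}).$$
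Both $A_{\mathbf x}$ and $Q_{\mathbf x}$ are linear forms with non-negative coefficients. By (3), $Q_{\mathbf x}\le1$ on the whole cube. Hence $g_{\mathbf x}$ is non-negative there and has non-positive Hessian entries.

Take $\xi=y_{\mathbf x}$, and let $\boldsymbol\lambda$ be the basis vector given by (W1). By (3),
$$\max_{\mathcal K'}g_{\mathbf x}\ge\Big(1-\frac34\eta_{\mathbf x}\Big)\Big(1-\frac32\eta_{\mathbf x}\Big)\ge1-\frac9{8M}=\frac{799}{800}.\tag{4}$$

**Step 3: no common response.** Fix $\|\mathbf x-\mathbf x'\|>\delta$ and $(\boldsymbol\lambda,\xi)\in\mathcal K'$. We drop the subscripts and mark the quantities for $\mathbf x'$ with primes. By independence and $0\le\xi\le1$,
$$\mathbb E[y\xi]=\mathbb E[yy'\xi]+\mathbb E[y(1-y')\xi]\le\frac19+\frac23Q'.$$
Symmetrically, $\mathbb E[y'\xi]\le\frac19+\frac23Q$. By (W2), $\sum_j(w_j+w'_j)\lambda_j\le1$. Together these give $A+A'\le\frac{11}{12}+\frac12(Q+Q')$, that is,
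$$\Big(A+\frac{1-Q}2\Big)+\Big(A'+\frac{1-Q'}2\Big)\le\frac{23}{12}.$$
One of the two brackets, say the first, is at most $23/24$. By the AM–GM inequality,
$$A(1-Q)\le\frac12\Big(\frac{23}{24}\Big)^2=\frac{529}{1152}<0.4593<0.46\cdot\frac{799}{800}.$$
By (4), the point is not $0.46$-optimal for $g_{\mathbf x}$. $\square$

*Proof of Theorem 1(b).* Since $0.46<\alpha_0<\alpha$, Lemmas 3–5 give a game with the stated strategy sets and degrees, and with no $\alpha$-equilibrium. It remains to make the utilities polynomial in the opponent's strategy as well.

Each utility is a finite combination of fixed non-negative DR-submodular polynomials in its owner's strategy. The coefficients are continuous non-negative functions of the opponent's strategy. For Player 2, this follows from $1-Q_{\mathbf x}=\frac32\mathbb E[(1-y_{\mathbf x})(1-\xi)]$.

The function
$$\mathbf z\longmapsto\max_i\Big[\alpha\max_{\mathcal K_i}u_i(\cdot,\mathbf z_{-i})-u_i(\mathbf z)\Big]$$
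is continuous and positive on the compact set of profiles. It therefore stays positive under small uniform changes of the utilities. By the Stone–Weierstrass theorem, we may replace each coefficient by a uniformly close polynomial that is positive on the opponent's strategy set. $\square$

**Remark 2.** An $\alpha$-obstruction also rules out (1) over $\mathcal K$: take $\mathbf x$ to be the mean of $\nu$ and average over $\mathbf y\sim\nu$. Consequently, $\alpha$-equilibria exist in all games over down-closed sets exactly when the function class is $\alpha$-linearizable over all down-closed sets.

## 5 Further Equilibrium Results

### 5.1 Other Utilities and Strategy Sets

The proxies used here come from known linearizations. They are collected in Lemma 6 of Appendix A.

**Proposition 1 (Monotone Utilities).** *If every utility is non-decreasing in its owner's strategy, then a $(1-1/e)$-equilibrium exists. No larger coefficient is guaranteed, even for two players on simplices.*

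*Proof.* For existence, use $H_i(\mathbf x)=\{\mathbf x\}$ in Lemma 2.

For the converse, let $\nu$ be uniform on the basis vectors of $\Delta_m$. Given $\mathbf x\in\Delta_m$, put $S=\{j:x_j\le\varepsilon\}$ and $f(\mathbf y)=1-\prod_{j\in S}(1-y_j)$. Since $1-x_j\ge(1-\varepsilon)^{x_j/\varepsilon}$ on $S$,
$$f(\mathbf x)\le1-(1-\varepsilon)^{1/\varepsilon},\qquad\mathbb E_\nu f=\frac{|S|}m\ge1-\frac1{\varepsilon m}.$$
Taking $\varepsilon$ small and then $m$ large gives an $\alpha$-obstruction for any $\alpha>1-1/e$.

The functions $g_{\mathbf x}(\boldsymbol\lambda)=\sum_jw_j(\mathbf x)\lambda_j$ on $\Delta_N$ have maximum $1$, and $g_{\mathbf x}+g_{\mathbf x'}\le1$ for distant $\mathbf x,\mathbf x'$. They localize for every $\beta>1/2$. All these functions are monotone, so Lemma 3 gives the required game. $\square$

**Proposition 2 (Sets Containing the Origin).** *If every strategy set contains $\mathbf 0$, then a $1/4$-equilibrium exists. No larger coefficient is guaranteed, even for two players.*

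*Proof.* For existence, use $H_i(\mathbf x)=\{\mathbf x/2\}$. For the converse, let
$$\mathcal P_m=\Big\{(\boldsymbol\lambda,\mathbf v):\boldsymbol\lambda\in\Delta_m,\ v_j=\sum_{k\ne j}\lambda_k\Big\},$$
and let $\nu$ be uniform on the $m$ points at which $\boldsymbol\lambda$ is a basis vector. Given a point of $\mathcal P_m$, put $\Lambda=\sum_j\lambda_j$ and $S=\{j:\lambda_j\le\varepsilon\}$. The test $\sum_{j\in S}\lambda_j(1-v_j)$ has value at most $\Lambda(1-\Lambda+\varepsilon)\le1/4+\varepsilon$ at this point. Its mean is at least $1-1/(\varepsilon m)$. This gives an $\alpha$-obstruction for every $\alpha>1/4$.

For Player 2, take $\mathcal K'=\mathcal P_N$ and $g_{\mathbf x}=\sum_jw_j(\mathbf x)\lambda_j(1-v_j)$, which has maximum $1$. For distant $\mathbf x,\mathbf x'$, let $\ell,\ell'$ be the masses of $\boldsymbol\lambda$ on the disjoint supports of $w(\mathbf x),w(\mathbf x')$. Then $g_{\mathbf x}\le\ell(1-\ell')$ and $g_{\mathbf x'}\le\ell'(1-\ell)$, so $g_{\mathbf x}g_{\mathbf x'}\le1/16$. This is a $\beta$-localizer for every $\beta>1/4$, and Lemma 3 applies. $\square$

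For cubes we use a one-bit gadget on $[0,1]^2$. For $\rho\in[0,1]$, put
$$D_\rho(\mathbf x)=\rho\,x_1(1-x_2)+(1-\rho)\,x_2(1-x_1).$$
Its maximum is at least $1/2$, and equals $1$ when $\rho\in\{0,1\}$. Given $c>1/4$, choose a rational $\delta>0$ with $(1+\delta)^2/4\le c$, and let $b(\mathbf x)=\operatorname{clip}\big(\frac12+\frac{x_1-x_2}{2\delta}\big)$. The bound $x_1(1-x_2)\le(1+x_1-x_2)^2/4$ and its mirror image give
$$k\in\{0,1\},\quad D_k(\mathbf x)\ge c\quad\Longrightarrow\quad b(\mathbf x)=k.\tag{5}$$

**Proposition 3 (Cubes).** *If $\mathcal K_i=[0,1]^{d_i}$ for all $i$, then a $1/2$-equilibrium exists. No larger coefficient is guaranteed, even for two players on $[0,1]^2$.*

*Proof.* For existence, use $H_i(\mathbf x)=\{\mathbf x/2+\mathbf 1/4\}$.

For $\alpha>1/2$, take $c=\alpha/2$, $u_1=D_{b(\boldsymbol\theta)}(\mathbf x)$ and $u_2=D_{1-b(\mathbf x)}(\boldsymbol\theta)$. In an $\alpha$-equilibrium both utilities are at least $c$. So each strategy has $D_0\ge c$ or $D_1\ge c$, and (5) gives $b(\mathbf x),b(\boldsymbol\theta)\in\{0,1\}$. A second use of (5) gives $b(\mathbf x)=b(\boldsymbol\theta)$ and $b(\boldsymbol\theta)=1-b(\mathbf x)$, which is impossible. $\square$

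**Proposition 4 (Shared Constraints).** *Suppose that the players of a DR-submodular game on cubes must jointly satisfy $\sum_iW_i\mathbf z_i\le\mathbf c$, where the matrices $W_i$ and the vector $\mathbf c$ are non-negative. Then some feasible profile gives each player at least $\alpha_0$ times the value of its best feasible unilateral deviation.*

*Proof.* Let $\mathcal K_i(\mathbf z)=\{\mathbf y\in[0,1]^{d_i}:W_i\mathbf y\le(\mathbf c-\sum_{j\ne i}W_j\mathbf z_j)_+\}$. These polytopes are non-empty and down-closed, and they vary continuously with $\mathbf z$ by Hoffman's error bound. By Berge's maximum theorem, the best responses within them have closed graphs.

Repeat the proof of Lemma 2 on the product of cubes, with $H_i(\mathbf x)=\prod_jI(x_j)$. At the fixed point, $\mathbf z_i\le\mathbf x_i\in\mathcal K_i(\mathbf z)$. So $\mathbf z_i$ lies in $\mathcal K_i(\mathbf z)$ and is $\alpha_0$-optimal there. If some player $i$ contributes a positive amount to a constraint, then $\mathbf z_i\in\mathcal K_i(\mathbf z)$ shows that this constraint holds. The remaining constraints hold trivially. Thus $\mathbf z$ is feasible, and $\mathcal K_i(\mathbf z)$ is exactly the set of feasible deviations. $\square$

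### 5.2 Computing an Equilibrium

Linearizability gives efficient no-regret algorithms, but this efficiency does not carry over to pure equilibria. The two hard problems used below are stated in Appendix A.

**Proposition 5 (Constrained Games).** *For every fixed rational $\alpha\in(0,1)$, finding an $\alpha$-equilibrium of a game given by circuits is PPAD-hard. This holds for two players on simplices of constant dimension, with utilities that are linear and non-decreasing in their owners' strategies.*

*Proof.* Fix integers $k\ge4/\alpha$ and $N>k/\alpha$, and take an instance of Theorem B with $N$ colors. For a probability vector $\mathbf p$, let $c_j(\mathbf p)$ be the total barycentric weight of the color-$j$ vertices in a cell containing $\mathbf p$. These functions are continuous, sum to $1$, and are computable in polynomial time. By the Sperner condition, $c_j(\mathbf p)>0$ implies $p_j>0$.

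Player 1 chooses $\mathbf x\in\Delta_N$. Player 2 chooses $\boldsymbol\theta\in\Delta_{\binom Nk}$, indexed by the $k$-subsets $T$ of $[N]$. Put $m_j=\sum_{T\ni j}\theta_T$. Let $\mathbf p$ be the probability vector proportional to $((\alpha-m_j)_+)_j$, which is well defined because $\sum_jm_j\le k<N\alpha$. Set
$$u_1=\sum_j\frac{c_j(\mathbf p)}{\max_ic_i(\mathbf p)}\,x_j,\qquad u_2=\sum_T\operatorname{clip}\Big(2-k\max_{j\notin T}x_j\Big)\theta_T .$$
Both best-response values equal $1$. For Player 2, take $T$ to be the $k$ largest coordinates of $\mathbf x$.

Consider an $\alpha$-equilibrium. If $x_j\ge2/k$, then only sets containing $j$ contribute to $u_2$. Hence $m_j\ge u_2\ge\alpha$, so $p_j=0$ and $c_j(\mathbf p)=0$. Every color with $c_j(\mathbf p)>0$ therefore contributes less than $2/k$ to $u_1$. Since $u_1\ge\alpha\ge4/k$, the cell containing $\mathbf p$ has at least three colors. $\square$

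**Proposition 6 (Games on Cubes).** *On cubes, the profile with all coordinates equal to $1/2$ is a $1/4$-equilibrium. For every fixed $\alpha\in(1/4,1/2]$, finding an $\alpha$-equilibrium is PPAD-hard. This holds when each player acts on $[0,1]^2$ and has a utility with constant Lipschitz bound that depends on at most two other players.*

*Proof.* The point $\mathbf 1/2$ is the midpoint of $\mathbf y/2$ and $\mathbf 1-\mathbf y/2\ge\mathbf y/2$. Concavity along non-negative directions and non-negativity give $f(\mathbf 1/2)\ge f(\mathbf y/2)/2\ge f(\mathbf y)/4$.

For hardness, take an instance of Theorem C and use (5) with $c=\alpha$. Each node $v$ is a player with utility $D_{\rho_v}(\mathbf x_v)$, and we write $b_v=b(\mathbf x_v)$.

- For a NOR gate with inputs $u,v$ and output $w$, set $\rho_w=1-\max\{b_u,b_v\}$.
- For a PURIFY gate with input $u$ and outputs $v,w$, set $\rho_v=\operatorname{clip}(2b_u)$ and $\rho_w=\operatorname{clip}(2b_u-1)$.

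In an $\alpha$-equilibrium, (5) shows that $\rho_v\in\{0,1\}$ implies $b_v=\rho_v$. Label $v$ by $b_v$ if this is a bit, and by $\bot$ otherwise. The NOR conditions follow at once. At a PURIFY gate, either $\rho_v=1$ or $\rho_w=0$, and both equal $b_u$ when $b_u$ is a bit. So every gate is satisfied. $\square$

## 6 Conclusion and Future Work

**Conclusions.** Linearizability yields approximate pure equilibria in DR-submodular games. In each of four standard settings, the best linearization gives the exact existence threshold, and two players already attain the worst case. Over down-closed sets the threshold is $2\sqrt3-3$.

**Limitations and Future Work.** The second player in Theorem 1(b) has a very large dimension, and we do not know the threshold in fixed dimension. That player is also non-concave, so the threshold might be higher when all players but one are concave. Utilities that are jointly DR-submodular in all players' strategies form a smaller class, to which our counterexamples do not apply. Finally, the utilities in Proposition 5 have exponentially large Lipschitz constants. Our results leave open the complexity for $\alpha\le1/4$ over down-closed sets with polynomial Lipschitz constants.

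## A Useful Lemmas

**Theorem B (Gao et al., 2024).** *Fix $N\ge3$. The input is a circuit that colors the vertices of an exponentially fine standard triangulation of the probability simplex in $\mathbb R^N$, where each vertex $\mathbf p$ receives a color $j\in[N]$ with $p_j>0$. Finding a cell with at least three colors is PPAD-hard.*

**Theorem C (Deligkas et al., 2022).** *The input is a set of NOR and PURIFY gates, each on three distinct nodes, such that every node is an output of exactly one gate. It is PPAD-hard to label the nodes by $\{0,1,\bot\}$ subject to the following conditions.*

- *A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.*
- *At least one of the two outputs of a PURIFY gate is a bit, and both equal the input if the input is a bit.*

The next lemma restates known bounds (see Section 2) as proxies. The proof of (c) is the coordinate-chain argument of Aggarwal and Lu (2026), which descends from double greedy (Buchbinder et al., 2015).

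**Lemma 6.** *For every $\mathbf x\in[0,1]^d$:*

(a) *$\mathbf x$ is a $(1-1/e)$-proxy of $\mathbf x$ for monotone functions;*

(b) *$\mathbf x/2$ is a $1/4$-proxy of $\mathbf x$;*

(c) *$\mathbf x/2+\mathbf 1/4$ is a $1/2$-proxy of $\mathbf x$.*

*Proof.* Let $\mathbf y\sim\mu$ have mean $\mathbf x$. Write $V=\mathbb Ef(\mathbf y)$, $\mathbf v=t\mathbf x$ and $G(t)=f(t\mathbf x)$. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

(a) For monotone $f$,
$$G'(t)=\mathbb E\langle\nabla f(\mathbf v),\mathbf y\rangle\ge\mathbb Ef(\mathbf v\vee\mathbf y)-G(t)\ge V-G(t).$$
Hence $G(1)\ge(1-1/e)V$.

(b) Let $0<t<1$. The point $\mathbf y+(\mathbf v-\mathbf y)_+/t$ lies in the cube, so concavity gives $f(\mathbf v\vee\mathbf y)\ge(1-t)f(\mathbf y)$. Concavity also gives
$$\langle\nabla f(\mathbf v),\mathbf y-\mathbf v\rangle\ge f(\mathbf v\vee\mathbf y)+f(\mathbf v\wedge\mathbf y)-2f(\mathbf v).$$
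Taking expectations yields $(1-t)G'+2G\ge(1-t)V$, that is, $\big(G/(1-t)^2\big)'\ge V/(1-t)^2$. Integrating over $[0,1/2]$ gives $4G(1/2)\ge V$.

(c) Put $\mathbf r=\mathbf x/2+\mathbf 1/4$, and define
$$f_j(\mathbf y)=f(r_1,\dots,r_j,y_{j+1},\dots,y_d),\qquad S_j=\mathbb Ef_j(\mathbf y)+\tfrac12f_j(\mathbf 0)+\tfrac12f_j(\mathbf 1).$$
Then $S_0\ge V$ and $S_d=2f(\mathbf r)$, so it suffices to show $S_j\ge S_{j-1}$. Let
$$A=\frac{f_j(\mathbf 0)-f_{j-1}(\mathbf 0)}{r_j},\qquad B=\frac{f_{j-1}(\mathbf 1)-f_j(\mathbf 1)}{1-r_j}.$$
Diminishing returns gives $A\ge B$ and the first inequality in
$$f_j(\mathbf y)-f_{j-1}(\mathbf y)\ge(r_j-y_j)_+B-(y_j-r_j)_+A\ge(1-y_j)r_jB-y_j(1-r_j)A .$$
The second inequality holds because the middle expression is concave in $y_j$ and the right side is its chord on $[0,1]$. Therefore
$$S_j-S_{j-1}\ge A\Big[\frac{r_j}2-x_j(1-r_j)\Big]+B\Big[(1-x_j)r_j-\frac{1-r_j}2\Big]=\frac{(2x_j-1)^2}8(A-B)\ge0.\qquad\square$$

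## B Proof of Lemma 1

We use two properties of proxies.

*Restriction.* If $\mathbf z$ is a proxy of $\mathbf x$, the same holds after restricting both to any list of distinct coordinates. To see this, extend $f$ so that it ignores the other coordinates, and extend $\mu$ by fixing those coordinates at their values in $\mathbf x$.

*Limits.* If $\mathbf z^k$ is a proxy of $\mathbf x^k$ and $(\mathbf x^k,\mathbf z^k)\to(\mathbf x,\mathbf z)$, then $\mathbf z$ is a proxy of $\mathbf x$. Given $\mu$ with mean $\mathbf x$, define a map $T_k$ of the cube into itself by
$$(T_k\mathbf y)_j=\begin{cases}y_j\,x^k_j/x_j&\text{if }x_j^k<x_j,\\ y_j&\text{if }x^k_j=x_j,\\ 1-(1-y_j)(1-x_j^k)/(1-x_j)&\text{if }x^k_j>x_j.\end{cases}$$
Then $T_k\mathbf y$ has mean $\mathbf x^k$, and $T_k\mathbf y\to\mathbf y$ for each $\mathbf y$. Now let $k\to\infty$ in $f(\mathbf z^k)\ge\alpha\,\mathbb E_\mu f(T_k\mathbf y)$.

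**Step 1: a scalar map on the rationals.** Enumerate the rationals of $[0,1]$ as $t_1,t_2,\dots$. For each $N$, form the vector with $N^2$ copies of each of $t_1,\dots,t_N$, and take a proxy below it. For each $k\le N$, the pigeonhole principle selects $N$ copies of $t_k$ whose proxy coordinates lie in one interval of length $1/N$. Let $\varphi_N(t_k)$ be one of these coordinates. Along a diagonal subsequence, $\varphi_N(t_k)\to\varphi(t_k)\in[0,t_k]$ for every $k$.

Let $\mathbf x\in[0,1]^d$ be rational. For large $N$, it is the restriction of the large vector to $d$ distinct selected coordinates. The corresponding restriction of the proxy converges to $(\varphi(x_1),\dots,\varphi(x_d))$. By the two properties above, this limit is a proxy of $\mathbf x$.

**Step 2: closing the graph.** Let $\Gamma\subseteq[0,1]^2$ be the closure of the graph of $\varphi$. Each section $\Gamma(t)$ is a non-empty compact subset of $[0,t]$. Suppose that $z_j\in\Gamma(x_j)$ for all $j$. Approximate each pair $(x_j,z_j)$ separately by points of the graph of $\varphi$. Step 1 and the limit property show that $\mathbf z$ is a proxy of $\mathbf x$.

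**Step 3: filling the jumps.** Put $I(t)=[\min\Gamma(t),\max\Gamma(t)]\subseteq[0,t]$. Since $\Gamma$ is compact, the left endpoint is lower semicontinuous and the right endpoint is upper semicontinuous. Hence $I$ has a closed graph. By Step 2, every vertex of the box $\prod_jI(x_j)$ is a proxy of $\mathbf x$. Each $f\in\mathcal F_d$ is concave in each coordinate, so its minimum over this box is attained at a vertex. Every point of the box is therefore a proxy of $\mathbf x$. $\square$
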